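# Sharp Bounds for Approximate Efficient Sets in the Stochastic Minimum Cost Flow Problem with the Moment Multicriterion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many flows are needed to approximate the efficient frontier within a factor $e^\epsilon$ when the criteria are the $L_p$ norms of a nonnegative random total cost. Suppose that there are $n$ equally likely cost scenarios, that $\epsilon$ is below an absolute constant and that $n\ge1/\epsilon$. For all real orders $p\ge1$ taken together, the worst-case number is $\exp\Theta(\ln^3(1/\epsilon)+\sqrt{\ln n}\,\ln^2(1/\epsilon))$. A derivative free sandwich algorithm attains this bound, and allowing convex combinations of flows does not improve it. We also find the order of the exponent for all integer moments. For the first $k$ moments, with $\ln^2(1/\epsilon)\le k\le\epsilon^{-1/2}$, a moment growth condition gives the bound $\exp O(\sqrt{k\ln k}\,\ln^{3/2}(1/\epsilon))$. Log-concave costs satisfy this condition, and for small $\epsilon$ the bound is attained by some independent costs that satisfy it.

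**Keywords:** Multicriteria Network Flows; Sandwich Algorithms; Efficient Frontier; Stochastic Costs; Metric Entropy

## 1. Introduction

The efficient frontier of a bicriteria flow problem can have exponentially many extreme points [1], so it is usually enclosed between two bounds by a sandwich method (see e.g. [2,3]). Kostrzewska and Socha [4] used such methods for random arc costs, with the mean and a second moment-type quantity as criteria. They named the construction of a method for the moment multicriterion as the next problem.

The obstacle is the number $k$ of criteria. The approximate Pareto sets of Papadimitriou and Yannakakis [5] have size exponential in $k$. So do the recent ratio covers of Compton *et al.* [6]. Multicriteria sandwich algorithms need of the order of $\epsilon^{-(k-1)/2}$ points on smooth curved frontiers, see Lammel and Küfer [7].

For $n$ equally likely scenarios, the best earlier bound known to us that does not depend on $k$ is $n^{O(1/\epsilon)}$. It comes from the portfolios for symmetric monotone norms of Gupta, Moondra and Singh [8, Lemma 4], which build on Chakrabarty and Swamy [9]. Portfolios of size $O(\epsilon^{-1}\ln n)$ serve each $L_p$ norm separately (see [8]), but they do not represent compromises between the norms.

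In this paper we show that the dependence on $1/\epsilon$ is only quasi-polynomial, even when all moments are criteria. We also prove matching lower bounds on small series-parallel networks. Write $\lambda=\ln(1/\epsilon)$. For small $\epsilon$ and $n\ge1/\epsilon$ equally likely scenarios, the exponent $\epsilon^{-1}\ln n$ is replaced by the optimal $\lambda^3+\lambda^2\sqrt{\ln n}$. For the first $k$ moments, under a growth condition and for $\lambda^2\le k\le\epsilon^{-1/2}$, the usual exponent $k\lambda$ is replaced by the optimal $\lambda^{3/2}\sqrt{k\ln k}$.

The main idea is to apply the sandwich principle to the order of the moment. We count the curves $p\mapsto\|Y\|_p$ up to relative error. The closest counting results are those of Gao, Li and Wellner [10], who found the order $\lambda^3$ for Laplace transforms with absolute $L_2$ error, and of Zhang [11], whose bound for normal mixtures contains the factor $\lambda^{3/2}$. Our upper bound combines three classical devices: the length-times-slope count behind quadratic convergence [2], the coding of analytic functions by Taylor coefficients [12], and the entropy of convex functions [13]. Our lower bounds use the Hirschman–Widder inversion of a convolution [14] to prescribe many moments independently.

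Section 2 states the problem, and Section 3 describes the method. Section 4 contains its convergence rate and the lower bounds. Section 5 treats two classes of cost distributions, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Problem Statement

Consider a directed network with $m$ arcs, incidence matrix $D$ and nonempty feasible set
$$X=\{x\in R_+^m: Dx=b,\ c_l\le x\le c_u\}.$$
Let $C$ be a random vector of nonnegative arc costs, and write $\|Y\|_p=(E[Y^p])^{1/p}$. For a set of orders $I\subseteq[1,\infty)$, the problem with the *moment multicriterion* is
$$\min\ \big(\|C^Tx\|_p\big)_{p\in I}\quad\text{s.t. } x\in X. \tag{1}$$
Taking roots does not change the efficient solutions, so $I=\{1,2\}$ gives the criteria of Example 2 in [4]. For $k=\infty$, the interval $[1,k]$ means all real $p\ge1$.

**Definition 1**

A flow $y$ *$\epsilon$-covers* a flow $x$ if $\|C^Ty\|_p\le e^\epsilon\|C^Tx\|_p$ for all $p\in I$. A set $S\subseteq X$ is an *$\epsilon$-efficient set* if every $x\in X$ is $\epsilon$-covered by an element of $S$. It is a *convex $\epsilon$-efficient set* if every $x\in X$ is $\epsilon$-covered by an element of $\operatorname{conv}S$.

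These notions follow [5] and [15]. The second is weaker and corresponds to the chords of a sandwich method. We prove upper bounds for the first notion and lower bounds for the second.

**Definition 2**

For $2\le k\le\infty$ and real $n\ge3$, let $\mathcal Y(k,n)$ be the class of random variables $Y\ge0$ such that
$$E[Y^{2p}]\le n\,(E[Y^p])^2<\infty\quad\text{for all real } 0<p\le2k. \tag{2}$$

By log-convexity of moments, the ratio $E[Y^{2p}]/(E[Y^p])^2$ is nondecreasing in $p$. For finite $k$ it therefore suffices to check $p=2k$.

Throughout, $0<\epsilon\le1/3$ and
$$\lambda=\ln\frac1\epsilon,\quad \ell=\ln n,\quad J=\min\{\ln k,\lambda\},\quad H=\lambda^2J+\lambda^{3/2}\sqrt{J\ell}. \tag{3}$$
Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

**Lemma 1**

Let $Y\in\mathcal Y(k,n)$ be nonzero. Put $\Lambda(p)=\ln E[Y^p]$ and $\sigma(p)=p\Lambda'(p)-\Lambda(p)$. On $(0,2k]$ the function $\sigma$ is nondecreasing, $0\le\sigma\le\ell$, and
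$$\ln\|Y\|_p-\ln\|Y\|_q=\int_{1/p}^{1/q}\sigma(1/s)\,ds. \tag{4}$$

## 3. The New Sandwich Method

We construct a finite family of functions $\varphi$ that approximates every curve $p\mapsto\ln\|Y\|_p$ with $Y\in\mathcal Y(k,n)$ and $\|Y\|_1=1$. Each function is specified by a finite code. The family depends only on $k$, $n$ and $\epsilon$.

### 3.1. Low Orders

Let $k_0=e^J=\min\{k,1/\epsilon\}$ and put
$$N=\Big\lceil4J+\sqrt{J\ell/\lambda}\,\Big\rceil,\quad h=J/N,\quad q_i=e^{ih},\quad M=\lceil\log_2(32\epsilon^{-5})\rceil.$$
A code begins with integers $0\le a_{-1}\le a_0\le\dots\le a_{N+1}\le N$. For $0\le i<N$, cut the cell $[q_i,q_{i+1}]$ into $4d_i$ equal pieces, where $d_i=a_{i+2}-a_{i-1}+1$.

The code also assigns to each piece a polynomial $Q$ of degree less than $M$. Its coefficients are integer multiples of $\epsilon^3/(16M)$ with absolute value at most $\epsilon^{-2}$.

We process the pieces from left to right, starting with $w=0$. On a piece $[q,q+\rho]$ of cell $i$, define
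$$L(p)=pw+\frac{a_{i-1}\ell}{N}\Big(\frac pq-1\Big),\qquad \varphi(p)=\frac1p\Big(L(p)+\ln\max\Big\{Q\Big(\frac{p-q}{\rho}\Big),\epsilon^2\Big\}\Big). \tag{5}$$
The next piece uses $w=\varphi(q+\rho)$. Here and below, a common endpoint belongs to the earlier piece.

**Lemma 2**

There are $\exp O(H)$ codes. For every $Y\in\mathcal Y(k,n)$ with $\|Y\|_1=1$, some code gives $|\varphi(p)-\ln\|Y\|_p|\le\epsilon/4$ on $[1,k_0]$.

### 3.2. High Orders

Let an order $1\le q<k$ and a starting value $w$ be given. Put $N'=\lceil4\sqrt{\ell/(q\epsilon)}\,\rceil$, and take equally spaced points $1/q=s_0>\dots>s_{N'}=1/k$, where $1/\infty=0$.

A code begins with integers $0\le a_0\le\dots\le a_{N'}\le N'$. Cut the cell $[s_{i+1},s_i]$ into $a_{i+1}-a_i+1$ equal pieces. The code also contains one bit for each piece.

We process the pieces in order of decreasing $s$. On a piece $[s'',s']$ of cell $i$, define
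$$\varphi(1/s)=w+\frac{a_i\ell}{N'}(s'-s). \tag{6}$$
The next piece uses $w=\varphi(1/s'')$, increased by $\epsilon/4$ if the current bit is 1.

**Lemma 3**

There are $\exp O(1+\sqrt{\ell/(q\epsilon)})$ codes. If $Y\in\mathcal Y(k,n)$ and the starting value satisfies $|w-\ln\|Y\|_q|\le\epsilon/4$, then some code gives $|\varphi(p)-\ln\|Y\|_p|\le\epsilon/2$ on $[q,k]$.

### 3.3. Upper and Lower Bounds

If $k>k_0$, continue each function from Subsection 3.1 by all codes from Subsection 3.2, with $q=k_0=1/\epsilon$ and $w=\varphi(k_0)$. Let $\mathcal G$ be the resulting family of functions $g=e^\varphi$. Since $\sqrt\ell=O(H)$, we have $|\mathcal G|\le\exp O(H)$. For every nonzero $Y\in\mathcal Y(k,n)$, some $g\in\mathcal G$ satisfies
$$e^{-\epsilon/2}g(p)\le\|Y\|_p/\|Y\|_1\le e^{\epsilon/2}g(p),\qquad p\in I=[1,k]. \tag{7}$$

For each $g$, let $x_g$ solve the convex problem
$$t_g=\min_{x\in X}\ \sup_{p\in I}\frac{\|C^Tx\|_p}{g(p)}. \tag{8}$$
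A minimizer exists because the objective is lower semicontinuous and $X$ is compact. If $Y=C^Tx$ satisfies (7), then $t_g\le e^{\epsilon/2}\|C^Tx\|_1$, and therefore
$$\|C^Tx_g\|_p\le t_g\,g(p)\le e^\epsilon\|C^Tx\|_p,\qquad p\in I. \tag{9}$$
If $C^Tx=0$ almost surely, then $t_g=0$ and (9) holds for every $g$.

Thus the curves $t_gg$ form an upper bound of the frontier: a feasible flow lies below each of them. The curves $e^{-\epsilon}t_gg$ form a lower bound: every feasible flow with cost in $\mathcal Y(k,n)$ lies above one of them.

### 3.4. The Moment Sandwich Algorithm (MSA)

**Input:** Problem (1) and the parameters $k$, $n$, $\epsilon$.

**Step 1.** List all codes and form $\mathcal G$.

**Step 2.** Solve (8) for every $g\in\mathcal G$.

**Step 3.** Return $S=\{x_g:g\in\mathcal G\}$ and the bounds $t_gg$ and $e^{-\epsilon}t_gg$.

The algorithm uses no slopes of the frontier and no dual solutions.

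## 4. Convergence of the Algorithm

Lemmas 2 and 3, together with (9), give the following theorem.

**Theorem 1**

Let $2\le k\le\infty$, $n\ge3$ and $0<\epsilon\le1/3$. Suppose that $C^Tx\in\mathcal Y(k,n)$ for all $x\in X$. Then MSA solves at most $\exp O(H)$ problems (8) and returns an $\epsilon$-efficient set of at most $\exp O(H)$ flows for $I=[1,k]$.

**Remark 1**

The proof applies to any nonempty compact $X\subseteq R_+^m$, such as a set of integer flows. Problem (8) need not be convex in that case.

**Remark 2**

By (4), $\ln\|Y\|_p$ is $\ell$-Lipschitz in $1/p$. We may therefore restrict (8) to $O(\ell/\epsilon)$ orders whose reciprocals form a grid of mesh at most $\epsilon/\ell$. If these finite problems are solved within a factor $e^\epsilon$, the output is $3\epsilon$-efficient.

The lower bounds rest on two lemmas. The first allows us to control many moments independently.

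**Lemma 4**

Let $\alpha\ge1$ and $\omega>0$, and let $Z$ have the density $z^{\alpha-1}e^{-z}/\Gamma(\alpha)$ on $(0,\infty)$. Let $p_1,\dots,p_{2r}>0$ be such that the numbers $\ln(1+p_j)$ are at mutual distances at least $8/\omega$. Put $f_j(z)=(1+p_j)^\alpha e^{-p_jz}$. There are continuous real functions $\psi_1,\dots,\psi_{2r}$ on $(0,\infty)$ with
$$E[f_j(Z)\psi_i(Z)]=\begin{cases}1,&i=j,\\0,&i\ne j,\end{cases}\qquad \sup_z\sum_i|\psi_i(z)|\le3\exp\min\{\omega^2/\alpha,\,3\omega\}. \tag{10}$$

For the second lemma, consider $r$ blocks joined in series. Block $j$ consists of $K+1$ parallel arcs $(j,t)$, where $t\in\{0,1/K,\dots,1\}$. Let $\Xi$ be the set of unit source–sink flows. For $\xi\in\Xi$, define
$$v_{2j-1}(\xi)=\sum_t\xi_{j,t}\,t^2,\qquad v_{2j}(\xi)=\sum_t\xi_{j,t}\,(1-t)^2. \tag{11}$$
These values lie in $[0,1]$. We identify a path $\tau=(\tau_1,\dots,\tau_r)$ with its unit flow.

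**Lemma 5**

Let $K\ge15$ and $S\subseteq\Xi$. Suppose that for every path $\tau$ there is $\xi\in\operatorname{conv}S$ with $v_i(\xi)\le v_i(\tau)+1/(8K^2)$ for all $i$. Then $|S|\ge(K+1)^{r/2}$.

The next theorem shows that, for small $\epsilon$ and $n\ge1/\epsilon$, the exponent $H$ has the optimal order in all three parameters.

**Theorem 2**

There are absolute constants $c,\epsilon_0>0$ with the following property. Let $2\le k\le\infty$ and $\epsilon\le\epsilon_0$, and let $n\ge1/\epsilon$ be an integer. There is a series-parallel network with at most $n$ arcs and $n$ equally likely cost scenarios in which every convex $\epsilon$-efficient set for $I=[1,k]$ has at least $e^{cH}$ elements.

These instances satisfy the assumption of Theorem 1, see Example 1. Hence any method that obtains one flow from each scalar problem, and then forms convex combinations, must solve at least $e^{cH}$ problems on them.

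For integer moments the answer changes form at $\epsilon=\ell^{-1/2}$. Define
$$H_*=\begin{cases}(\ell/\epsilon)^{1/3}&\text{if }\epsilon\sqrt\ell\ge1,\\ \lambda_*^3+\lambda_*^2\sqrt\ell&\text{if }\epsilon\sqrt\ell<1,\end{cases}\qquad \lambda_*=1+\ln\frac1{\epsilon\sqrt\ell}.$$

**Theorem 3**

Let $I=\{1,2,3,\dots\}$.

(a) If $C^Tx\in\mathcal Y(\infty,n)$ for all $x\in X$, then solving $\exp O(H_*)$ problems of the form (8) gives an $\epsilon$-efficient set.

(b) There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and every integer $n\ge1/\epsilon$. In some series-parallel network with $n$ equally likely scenarios, every convex $\epsilon$-efficient set has at least $e^{cH_*}$ elements.

The last theorem concerns independent arc costs, as in Example 2 of [4].

**Theorem 4**

There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $k$ be an integer with $\lambda^2\le k\le\epsilon^{-1/2}$. There is a series-parallel network with mutually independent arc costs such that $C^Tx\in\mathcal Y(k,e^{16k})$ for all $x\in X$, and every convex $\epsilon$-efficient set for $I=\{1,\dots,k\}$ has at least $\exp(c\lambda^{3/2}\sqrt{k\ln k})$ elements.

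In this range $\lambda\ln k\le k$, so the bound matches Theorem 1 with $\ell=16k$.

## 5. Examples

**Example 1**

Suppose that $C$ has finitely many scenarios, each of probability at least $1/n$. Then $\max Y^p\le nE[Y^p]$ for $Y=C^Tx$, so (2) holds with $k=\infty$. Theorem 1 gives an $\epsilon$-efficient set for all orders with
$$\ln|S|=O\big(\ln^3(1/\epsilon)+\sqrt{\ln n}\,\ln^2(1/\epsilon)\big).$$
This bound does not depend on the network or on the magnitudes of the costs. It gives $|S|=n^{o(1)}$ whenever $\ln(1/\epsilon)=o((\ln n)^{1/4})$.

For $\epsilon=1/n$, the worst-case size is $\exp\Theta(\ln^3n)$, both for real and for integer orders. Consequently, no algorithm can list an $\epsilon$-efficient set for all moments in time polynomial in $m$, $n$ and $1/\epsilon$.

The set $S$ also serves every disutility $U(t)=\sum_{p\ge0}u_pt^p$ with $u_p\ge0$, including $e^{at}$ for $a>0$. Indeed, if $y$ $\epsilon$-covers $x$, then $E[U(e^{-\epsilon}C^Ty)]\le E[U(C^Tx)]$ for all such $U$ simultaneously.

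**Example 2**

Let $k$ be finite. Suppose first that $C_e\le R\,E[C_e]$ for all arcs, with a fixed $R\ge2$ and arbitrary dependence. Then $Y=C^Tx\le R\,E[Y]$, and (2) holds with $n=R^{2k}$.

Suppose next that $C$ has a log-concave distribution. This includes independent uniform, exponential and truncated normal costs. Then $Y$ is log-concave and has an increasing hazard rate. For such variables $(E[Y^p]/\Gamma(p+1))^{1/p}$ is nonincreasing in $p$ [16]. Hence $E[Y^{2p}]\le4^p(E[Y^p])^2$, and (2) holds with $n=16^k$.

In both cases,
$$\ln|S|=O\big(\lambda^2\ln k+\lambda^{3/2}\sqrt{k\ln k}\big),$$
where the constant depends on $R$ in the first case. Because the dependence on $\epsilon$ is so weak, the bound can be combined with the usual thinning of labels in a shortest path algorithm (cf. [17]).

**Corollary 1**

Let the arc costs be independent and either all log-concave or all bounded by a fixed multiple $R$ of their means. Suppose that their first $k\ge2$ moments are given, and put $\lambda_m=\ln(m/\epsilon)$. For $I=\{1,\dots,k\}$, an $\epsilon$-efficient set for the problem restricted to source–sink paths can be computed with
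$$(mk)^{O(1)}\exp O\big(\lambda_m^2\ln k+\lambda_m^{3/2}\sqrt{k\ln k}\big)$$
operations on real numbers. The constant may depend on $R$.

## 6. Conclusions

A sandwich algorithm for the moment multicriterion has been constructed. For $n\ge1/\epsilon$ equally likely scenarios and small $\epsilon$, the logarithm of the number of scalar problems that it solves is optimal up to a constant factor. The same holds for its variant for integer moments, and for the first $k$ moments in the setting of Theorem 4.

The constants are large. For a small fixed number of integer moments, the results do not improve the ordinary multicriteria sandwich methods. The independent costs in Theorem 4 are specially constructed, and we do not claim that the bound in Example 2 is sharp for log-concave costs. The exact order for that class remains to be determined.

## Appendix

### Proof of Lemma 1

The function $\Lambda$ is smooth and convex on $(0,4k)$, so $\sigma'(p)=p\Lambda''(p)\ge0$. Put $V=Y^p/E[Y^p]$. Then $E[V]=1$, and $\sigma(p)=E[V\ln V]\ge0$ by Jensen's inequality.

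Convexity gives $\Lambda(2p)\ge\Lambda(p)+p\Lambda'(p)$. Hence $\sigma(p)\le\Lambda(2p)-2\Lambda(p)\le\ell$. Finally, the derivative of $s\Lambda(1/s)=\ln\|Y\|_{1/s}$ is $-\sigma(1/s)$, which gives (4). ■

### Proof of Lemma 2

There are at most $2^{2N+3}$ sequences $(a_i)$. Since $\sum_id_i\le4N$, each sequence gives at most $16N$ pieces. Each piece admits at most $(32M\epsilon^{-5}+1)^M=\exp O(\lambda^2)$ polynomials. As $J\ge\ln2$, we have $N\lambda^2=O(H)$, which proves the count.

Given $Y$, choose $a_i=\lfloor N\sigma(q_i)/\ell\rfloor$. This is admissible by Lemma 1, because $h\le1/4$ and $q_{N+1}\le2k_0$. We choose the polynomials by induction, keeping $|w-\ln\|Y\|_q|\le\epsilon/4$ at the start of each piece. This holds for the first piece.

Let $[q,q+\rho]$ be a piece of cell $i$. Then
$$[q-2\rho,q+2\rho]\subseteq[q_{i-1},q_{i+2}],\qquad 2\rho/q\le h/d_i.$$
On this enlarged interval, $0\le\sigma-\sigma_0\le d_i\ell/N$, where $\sigma_0=a_{i-1}\ell/N$. By (4),
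$$\Big|\Lambda(p)-p\ln\|Y\|_q-\sigma_0\Big(\frac pq-1\Big)\Big|=p\,\Big|\int_{1/p}^{1/q}(\sigma(1/s)-\sigma_0)\,ds\Big|\le\frac h{d_i}\cdot\frac{d_i\ell}N=\frac{J\ell}{N^2}\le\lambda.$$
Since $p\le2/\epsilon$, replacing $\ln\|Y\|_q$ by $w$ adds at most $1/2$ to the error. Thus $|\Lambda-L|\le2\lambda$ on the enlarged interval.

The function
$$F(z)=e^{-L(q+\rho z)}\,E[Y^{q+\rho z}]$$
is holomorphic near the disc $|z|\le2$, where powers of zero are taken to be zero. On the disc, $|F(z)|\le F(\operatorname{Re}z)\le\epsilon^{-2}$. On $[0,1]$, we have $F\ge\epsilon^2$.

The $j$-th Taylor coefficient of $F$ is real and, by Cauchy's estimate, at most $\epsilon^{-2}2^{-j}$ in absolute value. Form $Q$ from the first $M$ coefficients by rounding them towards zero to admissible values. On $[0,1]$,
$$|Q-F|\le\epsilon^{-2}2^{1-M}+\epsilon^3/16\le\epsilon^3/8\le(\epsilon/8)F.$$
Replacing $Q$ by $\max\{Q,\epsilon^2\}$ does not increase this error. So (5) gives $|\varphi(p)-\ln\|Y\|_p|\le\epsilon/(4p)\le\epsilon/4$ on the piece. This also gives the induction hypothesis for the next piece. ■

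### Proof of Lemma 3

There are at most $2^{2N'+1}$ sequences and at most $2N'$ bits, which proves the count.

Choose $a_i=\lfloor N'\sigma(1/s_i)/\ell\rfloor$, with $\sigma(\infty)$ understood as a limit. Put $d=a_{i+1}-a_i+1$. A piece $[s'',s']$ of cell $i$ has length at most $1/(qN'd)$. On it, $0\le\sigma(1/s)-a_i\ell/N'\le d\ell/N'$. By (4),
$$0\le\ln\|Y\|_{1/s}-\ln\|Y\|_{1/s'}-\frac{a_i\ell}{N'}(s'-s)\le\frac{\ell}{qN'^2}\le\frac\epsilon{16}.$$
If $|w-\ln\|Y\|_{1/s'}|\le\epsilon/4$, then $\ln\|Y\|_{1/s}-\varphi(1/s)$ lies in $[-\epsilon/4,5\epsilon/16]$ on the piece. Set the bit to 1 exactly when this difference exceeds $\epsilon/4$ at $s''$. The next starting value then has error at most $\epsilon/4$. ■

### Proof of Lemma 4

Let $\mathcal B$ be the space of real functions of the form $u(t)=\int_{-\omega}^{\omega}e^{\mathrm i\zeta t}\hat u(\zeta)\,d\zeta$ with continuous $\hat u$, equipped with the supremum norm. Bernstein's inequality [18, Chapter 11] states that $\|u'\|\le\omega\|u\|$ for such functions. Hence $\|u''\|\le\omega^2\|u\|$.

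The characteristic function of $\ln Z$ is $\kappa(\zeta)=\Gamma(\alpha+\mathrm i\zeta)/\Gamma(\alpha)$. The Weierstrass product gives, uniformly on $[-\omega,\omega]$,
$$\frac1{\kappa(\zeta)}=e^{-\mathrm i\zeta\Gamma'(\alpha)/\Gamma(\alpha)}\prod_{j\ge0}\Big(1+\frac{\mathrm i\zeta}{\alpha+j}\Big)e^{-\mathrm i\zeta/(\alpha+j)}.$$
Let $T:\mathcal B\to\mathcal B$ multiply $\hat u$ by $1/\kappa$. Then
$$E[(Tu)(t+\ln Z)]=u(t). \tag{12}$$

The factor in front of the product acts as a translation. The factor $(1+\mathrm ia\zeta)e^{-\mathrm ia\zeta}$ maps $u(t)$ to $u(t-a)+au'(t-a)$. By Taylor's formula, this differs from $u(t)$ by at most $a^2\omega^2\|u\|/2$. Therefore
$$\|T\|\le\prod_{j\ge0}\Big(1+\frac{\omega^2}{2(\alpha+j)^2}\Big)\le\exp\min\{\omega^2/\alpha,\,3\omega\}.$$
Here we used $\sum_{j\ge0}(\alpha+j)^{-2}\le2/\alpha$ and $\prod_{j\ge1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$.

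Next, put $t_j=-\ln(1+p_j)$ and $\chi(t)=\big(\sin(\omega t/2)/(\omega t/2)\big)^2$. Then $\chi\in\mathcal B$, $\chi(0)=1$ and $0\le\chi(t)\le\min\{1,4/(\omega t)^2\}$. The separation of the $t_j$ gives
$$\sum_{i\ne j}\chi(t_j-t_i)\le2\sum_{d\ge1}\frac1{16d^2}<\frac14,\qquad \sum_i\chi(t-t_i)\le\frac94\quad\text{for all real }t.$$
So the matrix $(\chi(t_j-t_i))$ has an inverse with maximum absolute row sum at most $4/3$. For each vector $y\in R^{2r}$, there is thus a combination $u_y$ of the functions $\chi(\cdot-t_i)$, linear in $y$, with $u_y(t_j)=y_j$ and $\|u_y\|\le3\max_j|y_j|$.

Define $\psi_i(z)=(Tu_y)(\ln z)$, where $y$ is the $i$-th unit vector. Weighting the law of $Z$ by $f_j$ gives the law of $Z/(1+p_j)$. Hence (12) proves the first part of (10). The second part follows by applying the bounds for $T$ and $u_y$ to all $y\in\{-1,1\}^{2r}$. ■

### Proof of Lemma 5

Combine the inequalities for $v_{2j-1}$ and $v_{2j}$ with weights $1-\tau_j$ and $\tau_j$. Since
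$$(1-\tau_j)t^2+\tau_j(1-t)^2=(t-\tau_j)^2+\tau_j(1-\tau_j),$$
we get $\sum_t\xi_{j,t}(t-\tau_j)^2\le1/(8K^2)$. Thus $1-\xi_{j,\tau_j}\le1/8$. Summing over $j$ and using $\xi\in\operatorname{conv}S$, we find $\xi'\in S$ with $\sum_j(1-\xi'_{j,\tau_j})\le r/8$.

For each $\xi'\in S$, fix a path $\tau'$ that uses an arc of largest $\xi'$-flow in every block. If $\tau_j\ne\tau'_j$, then $\xi'_{j,\tau_j}\le1/2$. So $\tau$ and $\tau'$ differ in at most $r/4$ blocks. One element of $S$ therefore accounts for at most $2^r(K+1)^{r/4}\le(K+1)^{r/2}$ of the $(K+1)^r$ paths. ■

### The Construction Used in Theorems 2–4

Let $\epsilon$ be below a sufficiently small absolute constant, and let $n\ge1/\epsilon$ be real. Put
$$k_1=\min\{k,\epsilon^{-3/4}\},\qquad \alpha=\frac{7\ell}{8\ln(1+k_1)},\qquad \omega=\max\Big\{\frac{\sqrt{\alpha\lambda}}{10},\frac\lambda{300}\Big\},$$
$$B=3\epsilon^{-1/100},\qquad K=\lfloor\epsilon^{-1/100}\rfloor,\qquad\theta=\epsilon^{7/8}.$$
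Then $\alpha\ge1$, $K\ge15$ and $\ln k_1\asymp\ln(1+k_1)\asymp J$. It follows that $\lambda J\omega\asymp H$.

**Orders.** As $p$ runs through $[k_1^{3/4},k_1]$, the value $\ln(1+p)$ runs through an interval of length at least $(\ln k_1)/8$. Choose $2r\asymp J\omega$ orders $p_j$ there, with the values $\ln(1+p_j)$ spaced by $10/\omega$. If a positive integer $P$ satisfies
$$\omega\le Pk_1^{3/4}, \tag{13}$$
we may also round each $p_j$ down to a multiple of $1/P$. This lowers $\ln(1+p_j)$ by at most $1/\omega$. With or without rounding, Lemma 4 gives functions with $\sum_i|\psi_i|\le B$. Also,
$$1\le p_j\le\epsilon^{-3/4},\qquad (1+p_j)^\alpha\le n^{7/8},\qquad E[f_j(Z)]=1.$$

**Arc functions.** In the network of Lemma 5, define
$$\beta_j=|\psi_{2j-1}|+|\psi_{2j}|+\frac1r\Big(B-\sum_i|\psi_i|\Big),\qquad \gamma_{(j,t)}=\beta_j+t^2\psi_{2j-1}+(1-t)^2\psi_{2j}.$$
Then $\sum_j\beta_j=B$ and $0\le\gamma_{(j,t)}\le2\beta_j$. For $t\in[1/3,2/3]$ we also have $\gamma_{(j,t)}\ge\beta_j/2$. Consequently, for $\xi\in\Xi$,
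$$1\le\sum_e\gamma_e\le2(K+1)B,\qquad \sum_e\xi_e\gamma_e=B+\delta_\xi,\quad\text{where }\delta_\xi=\sum_iv_i(\xi)\psi_i. \tag{14}$$
Here $|\delta_\xi|\le B$ and $E[f_j(Z)\delta_\xi(Z)]=v_j(\xi)$.

**A sufficient condition.** Suppose that, for each $j$, a fixed positive multiple $m_j(\xi)$ of the moment of order $Pp_j$ satisfies
$$m_j(\xi)=A_j+p_j\theta\big(v_j(\xi)+O(\epsilon^{1/10})\big),\qquad m_j(\xi)=O(\epsilon^{-1/50}) \tag{15}$$
uniformly in $\xi$, where $A_j$ does not depend on $\xi$. If $\xi$ $(\epsilon/P)$-covers a path $\tau$, then $m_j(\xi)\le e^{\epsilon p_j}m_j(\tau)\le(1+2\epsilon p_j)m_j(\tau)$. For small $\epsilon$, this gives
$$v_j(\xi)-v_j(\tau)\le O(\epsilon^{1/10})+O(\epsilon^{1/8-1/50})\le\frac1{8K^2}.$$
By Lemma 5, every convex $(\epsilon/P)$-efficient set for the orders $Pp_j$ then has at least $(K+1)^{r/2}\ge e^{r\lambda/200}\ge e^{cH}$ elements.

To verify (15), we will use the inequality
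$$0\le(1+a)^p-1-pa\le p^2a^2\qquad(p\ge1,\ |pa|\le1). \tag{16}$$

### Proof of Theorem 2

We allow any positive integer $P$, since this is needed in Theorem 3.

Divide $(0,\infty)$ into $n$ intervals, each of probability $1/n$ for $Z$. The scenario is the interval containing $Z$. Let $\hat Z$ be its left endpoint, and let a bar denote conditional expectation given the scenario. Define the positive arc costs
$$C_e=e^{-\hat Z/P}\Big(\frac{1-\theta B/P}{r}+\frac\theta P\,\overline{\gamma_e(Z)}\Big).$$
By (14), $C^T\xi=e^{-\hat Z/P}\big(1+\theta\,\overline{\delta_\xi(Z)}/P\big)$.

The function $f_j$ decreases from $(1+p_j)^\alpha$ to zero. Summing its oscillations over the $n$ intervals gives
$$E|f_j(\hat Z)-f_j(Z)|\le(1+p_j)^\alpha/n\le n^{-1/8}\le\epsilon^{1/8}.$$
Thus $A_j:=E[f_j(\hat Z)]\le2$, and
$$E\big[f_j(\hat Z)\,\overline{\delta_\xi(Z)}\big]=E[f_j(\hat Z)\delta_\xi(Z)]=v_j(\xi)+O(\epsilon^{1/8}B).$$
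Put $m_j(\xi)=(1+p_j)^\alpha E[(C^T\xi)^{Pp_j}]$. Since $p_j\theta B\le1$, we have $m_j\le6$, and (16) yields
$$m_j(\xi)=A_j+p_j\theta\big(v_j(\xi)+O(\epsilon^{1/8}B+p_j\theta B^2)\big).$$
Both error terms are $O(\epsilon^{1/10})$, so (15) holds.

Taking $P=1$, without rounding the orders, proves the lower bound. The number of arcs is $r(K+1)=O(\ell^2n^{1/100})$, which is at most $n$ when $\epsilon_0$ is small. ■

### Proof of Theorem 3

**(a)** By Subsection 3.3, it suffices to construct $\exp O(H_*)$ functions that give (7) for integer $p$. Normalize $\|Y\|_1=1$ and put $P=\lceil\min\{\sqrt\ell,(\ell/\epsilon)^{1/3}\}\rceil$. By Lemma 1,
$$\ln\|Y\|_{p+1}-\ln\|Y\|_p=\frac{\sigma_p}{p(p+1)},\qquad 0\le\sigma_1\le\sigma_2\le\dots\le\ell.$$
Record $\lfloor P\sigma_p/\ell\rfloor$ for $p<P$. There are at most $4^P$ such sequences, and each places the $p$-th increment in an interval of length at most $\ell/(Pp^2)$.

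Next, record $\ln\|Y\|_{p+1}$ for $p<P$, rounded down to a multiple of $\epsilon/4$. Given the preceding data, the number of choices is at most
$$3+\frac{4\ell}{\epsilon Pp^2}\le\Big(3+\frac{4\ell}{\epsilon P^3}\Big)\Big(\frac Pp\Big)^2.$$
Since $P^P/P!\le e^P$, the orders up to $P$ need $\exp O\big(P\ln(3+\ell/(\epsilon P^3))\big)$ codes. Their error is at most $\epsilon/4$.

If $\epsilon\sqrt\ell\ge1$, this count is $\exp O(P)$. Lemma 3 with $q=P$ handles the remaining orders with $\exp O(P)$ further codes, and $P=O(H_*)$.

If $\epsilon\sqrt\ell<1$, the count is $\exp O(\sqrt\ell\,\lambda_*)$. The variable $Y^P$ belongs to $\mathcal Y(\infty,n)$, and
$$\ln\|Y\|_{Pp}-\ln\|Y\|_P=\frac1P\big(\ln\|Y^P\|_p-\ln\|Y^P\|_1\big).$$
Apply (7) to $Y^P$ with accuracy $\epsilon P/6\le1/3$. This needs $\exp O(H_*)$ codes and gives total error at most $\epsilon/4+\epsilon/12<\epsilon/2$.

**(b)** Now put $P=\lceil\sqrt\ell\,\rceil$, and let $\epsilon_1$ be a sufficiently small absolute constant.

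Suppose first that $\epsilon'=\epsilon P\le\epsilon_1$. Use the instance from the proof of Theorem 2 with this $P$, accuracy $\epsilon'$ and $k=\infty$. Then $\omega=O(P\ln(1/\epsilon'))$ and $k_1^{3/4}=(\epsilon')^{-9/16}$. So (13) holds, and the orders $Pp_j$ can be taken to be integers. We obtain a lower bound at accuracy $\epsilon'/P=\epsilon$. It has the required order because $\ln(1/\epsilon')\asymp\lambda_*$.

Suppose now that $\epsilon P>\epsilon_1$. Then both $H_*$ and $1/\epsilon$ are $O((\ell/\epsilon)^{1/3})$. We use the network of Lemma 5 with $K=15$ and the new parameters
$$p_0=\lceil(\ell/\epsilon)^{1/3}+1/\epsilon\rceil,\quad r=\lfloor c_0p_0\rfloor,\quad\theta=10^4\epsilon,\quad a=4p_0\theta+6.$$
For $1\le j\le2r$, put $p_j=p_0+j$ and $w_j=\exp(-ap_0j-aj^2/2)$.

For $c_0\le1/2$, we have $\ln(1/w_j)\le3ap_0r=O(c_0p_0^3\epsilon)=O(c_0\ell)$. Fix an absolute $c_0>0$ so small that all $w_j\ge1/n$. Then choose $\epsilon_0$ so that $r\ge1$ and $\theta\le1$.

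Since $\sum_jw_j<1$, we can form disjoint classes of $\lfloor nw_j\rfloor$ scenarios. Class $j$ has probability between $w_j/2$ and $w_j$. In class $j$, let the total cost be $e^{aj}(1+\theta v_j(\xi))$. This is realized by nonnegative arc costs, because $1=\sum_e\xi_e/r$. In the remaining scenarios all costs are zero.

We have $w_ie^{aip_j}=\exp(aj^2/2-a(i-j)^2/2)$. In the moment of order $p_j$, the ratio of the contribution of all other classes to that of class $j$ is therefore at most
$$4e^{2p_0\theta}\sum_{d\ge1}e^{-ad^2/2}<1.$$
As $p_j\ge1/\epsilon$, the value $\ln\|C^T\xi\|_{p_j}$ equals a constant plus $\ln(1+\theta v_j(\xi))$ plus a term in $[0,\epsilon]$. If $\xi$ $\epsilon$-covers $\tau$, it follows that
$$v_j(\xi)-v_j(\tau)\le4\epsilon/\theta<1/(8\cdot15^2).$$
Lemma 5 gives $|S|\ge4^r\ge e^{cH_*}$. ■

### Proof of Theorem 4

Use the common construction with $n=e^k$ and $P=1$. Then $k_1=k$, $J=\ln k$ and $\omega\le k^{3/4}$. By (13), the $p_j$ can be taken to be integers in $[1,k]$.

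Give each arc the capacity interval $[1,1+\theta]$, and send $K+1+\theta$ units from source to sink. The feasible flows are exactly $x_e=1+\theta\xi_e$ with $\xi\in\Xi$. This correspondence preserves convex combinations.

Let the costs $C_e\in[0,1]$ be independent, with
$$\Pr(C_e\in A)=e^{-6k}\,E\big[\gamma_e(Z)\,\mathbf 1\{e^{-Z}\in A\}\big]\quad\text{for Borel sets }A\subseteq(0,1],$$
and with the remaining mass at zero. By (14) and $k\ge\lambda^2$, we have $W:=\sum_e\Pr(C_e>0)\le e^{-5k}$.

Let $Y=C^Tx$, and let $\nu$ be the number of positive arc costs. Independence gives $\Pr(\nu=i)\le W^i/i!$. Also, $Y\le2\nu\le e^\nu$. The difference $Y^p-\sum_e(x_eC_e)^p$ is nonnegative for $p\ge1$ and vanishes when $\nu\le1$. Hence, for $1\le p\le k$,
$$0\le E[Y^p]-\sum_ex_e^pE[C_e^p]\le\sum_{i\ge2}\frac{(We^p)^i}{i!}\le e^{-8k}.$$

Put $m_j(\xi)=e^{6k}(1+p_j)^\alpha E[Y^{p_j}]$. Since $(1+p_j)^\alpha\le e^k$ and $e^{-k}\le\epsilon$,
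$$m_j(\xi)=\sum_e(1+\theta\xi_e)^{p_j}E[f_j(Z)\gamma_e(Z)]+O(\epsilon).$$
By (14), $A_j':=\sum_eE[f_j(Z)\gamma_e(Z)]=O(\epsilon^{-1/50})$. Now (14) and (16) give
$$m_j(\xi)=A_j'+p_j\theta\big(B+v_j(\xi)\big)+O\big(p_j^2\theta^2\epsilon^{-1/50}+\epsilon\big).$$
Thus (15) holds with $A_j=A_j'+p_j\theta B$. The lower bound follows because here $H\ge\lambda^{3/2}\sqrt{k\ln k}$.

It remains to check (2). As above,
$$E[Y^{4k}]\le\sum_{i\ge1}(We^{4k})^i/i!\le1.$$
On the other hand, (14) gives
$$E[Y^{2k}]\ge\sum_eE[C_e^{2k}]\ge e^{-6k}(1+2k)^{-\alpha}\ge e^{-8k}.$$
Therefore $Y\in\mathcal Y(k,e^{16k})$. ■
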